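# A Short Proof of the Sample Complexity of Duality-Based Constrained Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Zhou and Hu (2026) proposed a duality-based decomposition algorithm for constrained linear best arm identification with covariate selection. Their main theorem states that it is $\delta$-PAC and asymptotically attains a relaxed sample complexity bound, almost surely and, up to a constant factor, in expectation. We give a short, elementary proof. Estimation error perturbs the dual problem only multiplicatively, so a deterministic count of dual steps can replace the analysis of limit points. One pathwise inequality for the stopping time then yields both conclusions, with constant factor one in expectation. The only outside tools are Ville's inequality and basic Gaussian estimates.

## 1. Introduction

In fixed-confidence best arm identification (BAI), an agent samples until it can name the best arm with error probability at most $\delta$. Hu, Zhou and Hu (2026), henceforth HZH, consider a linear version in which the agent also selects covariates and must find the best feasible arm for each of them. Their algorithm takes at most one two-coordinate step on a dual problem per sample. Their main result, Theorem 4.2, says that it stops after asymptotically at most $\mathcal U^*\log(1/\delta)$ samples, where $\mathcal U^*$ is a relaxed complexity of the instance.

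Two features make the analysis difficult: the dual objective changes with the data, and its gradient is unbounded near the boundary of the simplex. The proof in HZH (Appendices A.7–A.10), the only earlier one we know, first establishes strong duality, uniqueness of the optimal allocation and a stationarity criterion. It then studies limit points using continuity estimates, the law of the iterated logarithm and results of Lin et al. (2009). It refers to Zhou et al. (2024) for control of the boundary and treats the expectation by a second argument. We need none of these steps.

Our contributions are the following.

- We replace stationarity and continuity arguments by two inequalities for the duality gap. Strong duality and uniqueness become consequences of the proof.
- We show by counting steps that the dual iterate becomes nearly optimal, and stays so, under arbitrary small relative errors. The count is logarithmic in the smallest positive coordinate of the starting point, so no separation from the boundary is assumed.
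- We bound the stopping time by a deterministic term plus an integrable variable that does not depend on $\delta$. This gives the almost sure and expected bounds together.

We keep the pivot rule, update thresholds, tracking rule and stopping rule of HZH. Their pseudocode is undefined where the dual gradient does not exist, and Section 4 states how we complete it there.

The paper draws on three lines of work.

**Best Arm Identification.** The tracking rule, and the use of good events with summable failure probabilities, are due to Garivier & Kaufmann (2016). Our correctness proof is the method of mixtures (Robbins, 1970) with a hierarchical prior, as in Kaufmann & Koolen (2021). Ménard (2019), Wang et al. (2021) and Liu et al. (2025) analyze other methods that take one optimization step per round, and Das et al. (2026) do so under unknown constraints.

**Decomposition Methods.** The dual step of HZH builds on Lin et al. (2009) and Zhou et al. (2024). From the Frank–Wolfe literature we borrow the use of the linearized gap to measure progress (Jaggi, 2013) and the separate counting of two kinds of steps (Lacoste-Julien & Jaggi, 2015). Domain checks, and steps scaled by the distance to the boundary, are familiar for self-concordant objectives (Dvurechensky et al., 2020).

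**Optimal Allocation.** The dual objective and its square-root allocation are those of HZH. The identity behind Lemma 3.1(a) is the classical formula for the cost of departing from Neyman allocation (Cochran, 1977).

## 2. Problem Formulation

There are $K$ arms $x_i$ and $M$ covariates $c_j$. Each pair has an objective mean $f(x_i,c_j)$ and a constraint mean $g(x_i,c_j)$. An arm is feasible for $c_j$ if $g(x_i,c_j)\le b$, and it is best if it maximizes $f(\cdot,c_j)$ among feasible arms. The assumptions are those of HZH.

**Assumption 2.1.** Every covariate has exactly one best arm, and $g(x_i,c_j)\ne b$ for all pairs.

**Assumption 2.2.** We have $f=\theta^\top\phi$ and $g=\beta^\top\phi$, with known features $\phi(x_i,c_j)\in\mathbb R^D$ and unknown $\theta,\beta$.

**Assumption 2.3.** A sample of a pair returns its two means plus independent centered Gaussian errors, whose known positive variance depends only on the pair.

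**Design points.** Samples are taken at $D$ fixed pairs $z_1,\dots,z_D$, with variances $\sigma_h^2$, whose features form the rows of an invertible matrix $\Phi$. The least squares estimates are $\hat\theta=\Phi^{-1}\bar F$ and $\hat\beta=\Phi^{-1}\bar G$, where $\bar F,\bar G$ are the vectors of sample means. As usual, we regard the observations at each design point as an infinite list drawn in advance.

**Learning problem.** The agent samples one design point per round, stops at a time $\tau$, and recommends an arm for each covariate. It is *$\delta$-PAC* if, on every instance, with probability at least $1-\delta$ it stops and all its recommendations are best arms.

**Notation.** Let $N_h(t)$ count the samples of $z_h$ up to time $t$, and let $\omega_h(t)=N_h(t)/t$. We index the $n=KM$ pairs by $a\in[n]=\{1,\dots,n\}$. For nonnegative arrays, $x=e^{\pm\xi}y$ means $e^{-\xi}y\le x\le e^{\xi}y$ entrywise.

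## 3. Sample Complexity

### 3.1. The Relaxed Bound

A *contrast* $\ell$ is either a margin $b-g(x_i,c_j)$, with vector $y=\phi(x_i,c_j)$, or a difference $f(x_k,c_j)-f(x_i,c_j)$, with vector $y=\phi(x_k,c_j)-\phi(x_i,c_j)$. Put $w_{\ell h}=\sigma_h^2[(\Phi^\top)^{-1}y]_h^2$. The plug-in estimate satisfies
$$\hat\ell-\ell=\sum_h\pm\sqrt{w_{\ell h}}\;Y_h/N_h, \tag{1}$$
where the signs are fixed and $Y_h$ is the sum of the standardized errors of the relevant metric at $z_h$.

For a deterministic count vector $N$, the estimate $\hat\ell(N)$ is therefore Gaussian with mean $\ell$ and variance $\sum_hw_{\ell h}/N_h$. In particular, almost surely no contrast with $y\neq0$ is ever estimated as zero. Ties between arms with identical features are broken by index.

Assign a contrast $\ell_a$ to each pair $a=(x_i,c_j)$. If $x_i$ is feasible but not best, $\ell_a$ is the objective of the best arm minus that of $x_i$. Otherwise $\ell_a$ is the margin of $a$. For probability vectors $\omega$ on $[D]$, define
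$$\chi_{ah}=\frac{w_{\ell_ah}}{\ell_a^2},\qquad V(\omega)=\max_a\sum_h\frac{\chi_{ah}}{\omega_h},\qquad V^*=\min_\omega V(\omega),$$
with $0/0=0$. The surrogate objective of HZH is $1/(2V(\omega))$, and their relaxed complexity is
$$\mathcal U^*=2V^*.$$

Every feature is the vector of some $\ell_a$ or a difference of two such vectors. These vectors thus span $\mathbb R^D$, so **$\chi$ has no zero column**. Hence $V$ tends to infinity at the boundary of the simplex and has a minimizer $\omega^*$ with positive coordinates.

Applying the same construction to the estimates at time $t$ gives $\hat\chi(t)$, again with no zero column, and $\hat V_t$. These are defined whenever every covariate has an estimated feasible arm.

### 3.2. The Duality Gap

Let $\chi$ be any nonnegative matrix with no zero column. For a probability vector $\lambda$ on $[n]$, set
$$v_h=\sum_a\lambda_a\chi_{ah},\qquad S=\sum_h\sqrt{v_h},\qquad \gamma_h=\frac{\sqrt{v_h}}S .$$
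The dual problem of HZH is to minimize $\mathcal Q=-S$. Call $\lambda$ *regular* if $v_{\min}=\min_hv_h>0$. The uniform vector is regular. At a regular point, write
$$S_a=\frac{\partial S}{\partial\lambda_a}=\sum_h\frac{\chi_{ah}}{2\sqrt{v_h}},\qquad J=\max_aS_a .$$

**Lemma 3.1.**

*(a) If $S>0$, then $\|\gamma-\omega^*\|_2^2\le V^*/S^2-1$. In particular, $S^2\le V^*$.*

*(b) If $\lambda$ is regular, then $\sum_a\lambda_aS_a=S/2$ and $J-S/2\ge(1-S^2/V^*)J$.*

Thus a small duality gap certifies the allocation. A large gap gives an ascent direction whose slope is a fixed fraction of the largest partial derivative, however large that derivative is.

## 4. Duality-Based Decomposition Algorithm

We restate the algorithm of HZH in this notation. Its parameters are $n_0\ge1$, $\kappa_0>0$, $\eta\in(0,1/n)$, line search constants $\alpha_0,\nu\in(0,1)$, and the threshold
$$\rho(t,\delta)=\log\frac{C_\rho\,t^\alpha\log(1/\delta)^{4D+1}}{\delta},\qquad\alpha>1.$$

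---

**Algorithm 1** Dual step at time $t$, for a matrix $\chi$ and a regular $\lambda$

1. Choose a pivot $m$ with $\lambda_m\ge\eta$, at random or otherwise.
2. Among directions $d=e_p-e_q$ with $p\ne q$, $m\in\{p,q\}$ and $\lambda_q>0$, choose one maximizing $\lambda_q(S_p-S_q)$. Put $W=S_p-S_q$ and $R=\max\{\lambda_qW,0\}$. If $n=1$, put $W=R=0$.
3. Return $\lambda$ unless $W>\min\{\kappa_0,(\log t/t)^{1/4}\}$ and $R>\min\{\kappa_0,(\log t/t)^{1/2}\}$.
4. Return $\lambda'=\lambda+sd$ for the first $s\in\{\lambda_q,\nu\lambda_q,\nu^2\lambda_q,\dots\}$ such that $\lambda'$ is regular$^\dagger$ and $S(\lambda')\ge S(\lambda)+\alpha_0sW$.

---

**Algorithm 2** Sampling and stopping

Sample every design point $n_0$ times and let $\lambda$ be uniform. Then, at each time $t$:

1. If $\hat\chi(t)$ is defined and $Z_t:=t/(2\hat V_t(\omega(t)))>\rho(t,\delta)$, stop and recommend the estimated best arms.
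2. Reset $\lambda$ to uniform if an estimated best arm has changed, if $\hat\chi(t)$ is undefined, or if $\lambda$ is not regular for $\hat\chi(t)$.$^\dagger$
3. If $\min_hN_h(t)<\sqrt t-D/2$, sample a least sampled point. Such a round is called *forced*.
4. Otherwise, update $\lambda$ by Algorithm 1 with matrix $\hat\chi(t)$, and compute its allocation $\hat\gamma$ from that matrix. If $\hat\chi(t)$ is undefined, take $\hat\gamma$ uniform instead. Sample a point minimizing $N_h(t)-t\hat\gamma_h$.

---

**The clauses marked $\dagger$.** These are our only additions, and they ensure that the gradient exists when it is requested. They have no effect on a run in which the original algorithm meets only regular points.

Some such convention is necessary. A feasible and an infeasible arm with orthogonal features can give $S=10\sqrt{\lambda_1}+\sqrt{\lambda_2}$. From $(1/2,1/2)$, the full step to $(1,0)$ gains more than $2.2$, while the line search with $\alpha_0=1/2$ asks for less than $1.6$. The original rule therefore accepts a point with no gradient.

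Let $\mu(\lambda)$ be the smallest positive coordinate of $\lambda$. Let $\chi_-$ and $\chi_+$ be the smallest and largest positive entries of $\chi$, and put $c_0=\nu(1-\nu)(1-\alpha_0)/2$. The first two lemmas are deterministic.

**Lemma 4.1.** *In Algorithm 1:*

*(a) $J-S/2\le2R/\eta$.*

*(b) If step 4 is reached and $R\ge\kappa J$ with $\kappa>0$, then $\lambda_q\ge\kappa$, the line search terminates, and*
$$s\ge c_0\kappa\,v_{\min}/\chi_+,\qquad \mu(\lambda')\ge c_0\kappa\,(\chi_-/\chi_+)\,\mu(\lambda).$$

**Lemma 4.2.** *Fix $\chi$ and $\varepsilon\in(0,1/4)$. There exist $\xi\in(0,\varepsilon/4]$, $t_0$ and $C$ with the following property. Start from any regular $\lambda^0$, and generate $\lambda^1,\lambda^2,\dots$ by dual steps at times at least $t_0$, each using an arbitrary matrix $\hat\chi=e^{\pm\xi}\chi$. Then*
$$S(\lambda^k)^2\ge(1-2\varepsilon)V^*\qquad\text{whenever }k\ge C\log\big(e/\mu(\lambda^0)\big).$$

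Taking $\hat\chi=\chi$ and $\varepsilon\to0$ gives $\max S^2=V^*$. Lemma 3.1(a) then shows that $\omega^*$ is unique and equals $\gamma$ at every dual optimum. This recovers the strong duality, uniqueness and recovery formula of HZH.

**Lemma 4.3.** *If $C_\rho$ is large enough in terms of $D$ and $\alpha$, then for every $\delta\in(0,1/2]$, Algorithm 2 stops with a wrong recommendation with probability at most $\delta$.*

We can now state Theorem 4.2 of HZH, with constant one in the expectation bound.

**Theorem 4.4.** *Let Assumptions 2.1–2.3 hold, and take $C_\rho$ as in Lemma 4.3. Then Algorithm 2 is $\delta$-PAC for every $\delta\in(0,1/2]$, and*
$$\mathbb P\Big(\limsup_{\delta\to0}\frac{\tau}{\log(1/\delta)}\le\mathcal U^*\Big)=1,\qquad \limsup_{\delta\to0}\frac{\mathbb E[\tau]}{\log(1/\delta)}\le\mathcal U^* .$$

## 5. Conclusion

The guarantee for the duality-based algorithm follows from two duality gap inequalities and a count of steps. Measuring errors in relative terms makes the argument uniform up to the boundary of the dual simplex. Like the algorithm itself, the proof relies on having exactly $D$ design points, which makes the variance separable. Larger design sets would need a different argument.

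## A. Technical Appendices

### A.1. Proof of Lemma 3.1

(a) A maximum is at least an average, so
$$V^*\ge\sum_a\lambda_a\sum_h\frac{\chi_{ah}}{\omega_h^*}=S^2\sum_h\frac{\gamma_h^2}{\omega^*_h}=S^2\Big(1+\sum_h\frac{(\gamma_h-\omega_h^*)^2}{\omega_h^*}\Big).$$
Now use $\omega_h^*\le1$.

(b) The formula for $S_a$ gives $\sum_a\lambda_aS_a=S/2$ and $2SJ=V(\gamma)\ge V^*$. The latter implies $S/2\le(S^2/V^*)J$. $\square$

### A.2. Proof of Lemma 4.1

(a) The choice of direction gives $\lambda_m(J-S_m)\le R$ and $\lambda_a(S_m-S_a)\le R$ for all $a$. Hence
$$J-S/2=(J-S_m)+\sum_a\lambda_a(S_m-S_a)\le R/\eta+nR\le2R/\eta .$$

(b) From $\kappa J\le\lambda_qW$ and $W\le J$ we get $\lambda_q\ge\kappa$ and $W\ge\kappa J$. For $0<s\le\lambda_q$, write $v'_h=v_h(\lambda+sd)$. Then
$$S(\lambda+sd)-S(\lambda)=s(A_p-A_q),\qquad A_a=\sum_h\frac{\chi_{ah}}{\sqrt{v_h}+\sqrt{v_h'}}\le2J. \tag{2}$$

Let $r=(1-\alpha_0)\kappa/2$ and $s_*=rv_{\min}/\chi_+$, so that $s_*\le r<\lambda_q$. If $s\le s_*$, then $|v'_h-v_h|\le rv_h$ for all $h$. The trial point is then regular and $|A_a-S_a|\le rS_a$, whence
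$$A_p-A_q\ge W-2rJ\ge\alpha_0W.$$
Every trial $s\le s_*$ is thus accepted, so the search returns some $s\ge\nu s_*$.

After the step, coordinate $p$ is at least $s$, coordinate $q$ is zero or at least $(1-\nu)\kappa$, and the others are unchanged. Since $v_{\min}\ge\chi_-\mu(\lambda)$, the bound on $\mu(\lambda')$ follows. $\square$

### A.3. Proof of Lemma 4.2

Hats mark quantities computed from the matrix $\hat\chi$ of the current step. Positive constants $c,C$ may change from line to line. They depend on $\chi$, $\varepsilon$ and the algorithm's parameters, but not on $\lambda$ or on $\xi\le\varepsilon/4$. Directly from the definitions,
$$\hat S^2=e^{\pm\xi}S^2,\qquad\hat V^*=e^{\pm\xi}V^*,\qquad\hat A_a=e^{\pm2\xi}A_a .$$

Call $\lambda$ *bad* if $S^2<(1-\varepsilon)V^*$, and consider a step from a bad point. There $\hat S^2/\hat V^*\le e^{-\varepsilon/2}$, so Lemmas 3.1(b) and 4.1(a) give
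$$\hat S_p\ge\hat W\ge\hat R\ge\kappa\hat J,\qquad\kappa=\tfrac\eta2(1-e^{-\varepsilon/2}).$$
Since no column is zero, $\hat J\ge c\,v_{\min}^{-1/2}$, which is bounded below by a positive constant. Both tests in step 3 of Algorithm 1 therefore pass if $t_0$ is large. Lemma 4.1(b) yields
$$\lambda_q\ge\kappa,\qquad s\ge c\,v_{\min},\qquad\mu(\lambda')\ge c\,\mu(\lambda). \tag{3}$$

**Every step from a bad point increases $S$.** The line search ensures $\hat A_p-\hat A_q\ge\alpha_0\kappa\hat J$. Also $|A_a-\hat A_a|\le2(e^{2\xi}-1)\hat J$ by (2). Fix $\xi$ so small that $4(e^{2\xi}-1)\le\alpha_0\kappa/2$. Then
$$S(\lambda')-S(\lambda)\ge s\alpha_0\kappa\hat J/2\ge cs. \tag{4}$$

**Short steps from a bad point increase $P=\prod_hv_h$ geometrically.** Since $\hat S_p\ge c\,v_{\min}^{-1/2}$, some $h$ has $\chi_{ph}>0$ and $v_h\le Cv_{\min}$. For this $h$, (3) gives $s\chi_{ph}\ge cv_h$. For every $l$, we have $\chi_{ql}\le v_l/\kappa$, and so
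$$v_l'\ge(1-s/\kappa)v_l+s\chi_{pl}.$$
Thus $P(\lambda')\ge(1-s/\kappa)^D(1+c)P(\lambda)$ when $s\le\kappa$. Consequently there is a constant $s_0>0$ such that
$$s\le s_0\quad\Longrightarrow\quad P(\lambda')\ge(1+c/2)P(\lambda). \tag{5}$$
Call the step *short* if $s\le s_0$, and *long* otherwise.

**Counting.** Consider the steps taken before the first iterate that is not bad. By (4) and $S^2\le V^*$, at most $C$ of them are long.

Put $H(\lambda)=\log(e/\mu(\lambda))$. Regular points satisfy $(\chi_-\mu)^D\le P\le\chi_+^D$, so by (5) a run of consecutive short steps starting at $\lambda$ has length at most $CH(\lambda)$. By (3), each step raises $H$ by at most $C$. Hence a run and the long step that follows it multiply $H$ by at most a constant. There are boundedly many runs, so an iterate that is not bad appears within $CH(\lambda^0)$ steps.

From then on, $S^2\ge(1-2\varepsilon)V^*$ by induction. Indeed, a step from a bad point increases $S$. A step from any other point does not decrease $\hat S$, so it ends with $S^2\ge e^{-2\xi}(1-\varepsilon)V^*\ge(1-2\varepsilon)V^*$. $\square$

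### A.4. Proof of Lemma 4.3

There are $2D$ error streams, one for each design point and metric. Let $X_t$ be the sum over these streams of $Y^2/(2N)$, where $Y$ is the standardized error sum and $N$ the count at time $t$.

Suppose that at time $t$ the estimated best arm $\hat x$ for some covariate differs from the best arm $x^*$. Then $\hat\chi(t)$ uses a contrast with $\ell\ne0$ and $\hat\ell\,\ell\le0$:

- if $\hat x$ is infeasible, take its margin;
- if $x^*$ is estimated to be infeasible, take its margin;
- otherwise, take the objective of $\hat x$ minus that of $x^*$.

This contrast has $y\neq0$, since $\hat\ell\ne\ell$. By (1) and Cauchy–Schwarz,
$$\hat\ell^2\le(\hat\ell-\ell)^2\le2X_t\sum_hw_{\ell h}/N_h(t),$$
so $Z_t\le X_t$. It remains to show that, with probability at least $1-\delta$, we have $X_t\le\rho(t,\delta)$ at all times after initialization.

Put $L=\log(1/\delta)\ge\log2$ and $r_j=2^j/L$. For each stream, integrate $e^{zY-z^2N/2}$ in $z$ against the mixture of the laws $\mathcal N(0,1/r_j)$, $j\ge0$, with weights $1/((j+1)(j+2))$. The result is
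$$\sum_{j\ge0}\frac{\sqrt{r_j/(r_j+N)}}{(j+1)(j+2)}\exp\frac{Y^2}{2(N+r_j)}\ \ge\ \frac{\exp\big(\frac{Y^2}{2N(1+1/L)}\big)}{(2+\log_2t)^2\sqrt{1+2L}},$$
where the inequality keeps only the term $j=\lfloor\log_2N\rfloor$.

The product of the left sides over all streams is a nonnegative martingale starting at one, because sampling is predictable and the errors are independent Gaussians. Ville's inequality (Ville, 1939) states that such a martingale ever reaches $1/\delta$ with probability at most $\delta$. Outside that event, for all $t\ge n_0D$,
$$\begin{aligned}X_t&\le(1+1/L)\big(L+4D\log(2+\log_2t)+D\log(1+2L)\big)\\&\le L+D\log(4L)+10D\log(2+\log_2t)+2D+1.\end{aligned}$$
This is less than $\rho(t,\delta)$ when $C_\rho$ is large enough in terms of $D$ and $\alpha$. $\square$

### A.5. Proof of Theorem 4.4

The sampling rule does not involve $\delta$, so we run it forever and define all stopping times on this one run. Fix $\varepsilon>0$ with $4D\sqrt\varepsilon<\min_h\omega_h^*$, and take $\xi$ from Lemma 4.2. Constants may depend on the instance, the parameters and $\varepsilon$. They are not random and do not depend on $\delta$.

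Before time $t$, each design point is forced at most $\sqrt t$ times. For large $t$, some round in $[t/2,t)$ is therefore unforced, and so
$$\min_hN_h(t)\ge\sqrt{t/2}-D/2. \tag{6}$$

**The good event.** By Assumption 2.1, there is $\xi'>0$ such that errors of at most $\xi'$ in all contrasts preserve the feasible sets and best arms and give $\hat\chi=e^{\pm\xi}\chi$. For a horizon $T$, put $B=\lceil T^{1/3}\rceil$. Let $\mathcal E_T$ be the event that, for every contrast with $y\ne0$ and every $N\in[T]^D$,

1. $e^{-B}\le|\hat\ell(N)|\le e^B$;
2. $|\hat\ell(N)-\ell|\le\xi'$ if $\min_hN_h\ge\sqrt{B/2}-D/2$.

Each $\hat\ell(N)$ is Gaussian with variance between $c/T$ and $C/\min_hN_h$. Its density bound and Markov's inequality show that condition 1 fails with probability at most $C\sqrt Te^{-B}$. Its tail bound shows that condition 2 fails with probability at most $Ce^{-c\sqrt B}$. A union bound gives
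$$\sum_T\mathbb P(\mathcal E_T^c)\le\sum_TCT^{D+1}e^{-cT^{1/6}}<\infty. \tag{7}$$
We now work on $\mathcal E_T$, for $T$ at least a large deterministic $T_0$. We claim that
$$\omega_h(T)\le\omega_h^*+4\sqrt\varepsilon\quad\text{for all }h. \tag{8}$$
This is trivial for $D=1$. In proving it we may thus assume $D\ge2$, so that all dual steps occur at times $t\ge2$.

**The dual iterates.** Consider a time $t\le B$. By condition 1, the positive entries of $\hat\chi(t)$ lie in $[e^{-CB},e^{CB}]$, and $\hat S\le e^{CB}$. A move requires $\hat R\ge c/\sqrt B$, in which case Lemma 4.1(a) gives
$$\hat J/\hat R\le2/\eta+\hat S/(2\hat R)\le e^{CB}.$$
By Lemma 4.1(b), each move satisfies $\mu(\lambda')\ge e^{-CB}\mu(\lambda)$, while a reset gives $\mu=1/n$. The first dual step after time $B$ therefore starts from a regular point with $\log(e/\mu)\le CB^2$.

For $B\le t\le T$, condition 2 and (6) give the true best arms and $\hat\chi(t)=e^{\pm\xi}\chi$. There are thus no further resets, and Lemma 4.2 applies. After $CB^2$ more dual steps, $S(\lambda)^2\ge(1-2\varepsilon)V^*$ holds up to time $T$. Lemma 3.1(a) then gives
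$$\hat\gamma_h\le e^\xi\gamma_h\le\omega_h^*+3\sqrt\varepsilon\quad\text{for all }h. \tag{9}$$

**Tracking.** All but $O(B^2+\sqrt T)=O(T^{2/3})$ rounds before $T$ are unforced and satisfy (9). If $z_h$ is chosen in such a round $t$, then $N_h(t)\le t\hat\gamma_h$, because the numbers $N_l(t)-t\hat\gamma_l$ sum to zero. Considering the last such choice of $z_h$, if there is one, we obtain
$$N_h(T)\le T(\omega_h^*+3\sqrt\varepsilon)+O(T^{2/3}).$$
This proves (8).

**Stopping.** Both $\omega(T)$ and $\omega^*$ sum to one, so (8) implies $\omega_h(T)\ge\omega^*_h-4D\sqrt\varepsilon$. Hence
$$2\hat V_T(\omega(T))\le U_\varepsilon:=\frac{e^{\varepsilon}\,\mathcal U^*}{1-4D\sqrt\varepsilon/\min_h\omega_h^*},$$
that is, $Z_T\ge T/U_\varepsilon$.

Let $T_\delta\ge T_0$ be the least integer such that $T>U_\varepsilon\rho(T,\delta)$ for all $T\ge T_\delta$. The form of $\rho$ gives $T_\delta/\log(1/\delta)\to U_\varepsilon$ as $\delta\to0$. For $T\ge T_\delta$, we have shown that $\mathcal E_T$ implies $\tau\le T$. Therefore
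$$\tau=\sum_{T\ge0}\mathbb I(\tau>T)\le T_\delta+\sum_{T\ge1}\mathbb I(\mathcal E_T^c). \tag{10}$$

The last sum does not depend on $\delta$ and has finite mean by (7). In particular, $\tau<\infty$ almost surely, and Lemma 4.3 shows that the algorithm is $\delta$-PAC. Dividing (10) and its expectation by $\log(1/\delta)$ bounds both upper limits in the theorem by $U_\varepsilon$, the first almost surely. Finally, let $\varepsilon\to0$ along a sequence, so that $U_\varepsilon\to\mathcal U^*$. $\square$
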